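\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{myeg}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Sharp moment estimates and unbounded delays in the Lyapunov theorem
for discrete-time systems with Markovian delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper strengthens the theorem of Impicciatore, Grifa, Pepe and D'Innocenzo on
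exponential mean square stability of nonlinear discrete-time systems with bounded
Markovian delays. Their Lyapunov conditions are shown to imply exponential stability
of every moment below an explicit order $p^*>2$, which depends neither on the chain
nor on the maximum delay, with explicit decay rates. Provided that the dissipation
constant is smaller than the upper bound constant, the order $p^*$ is the best
possible over all systems with the given constants, and so are the rates for orders
$2\le p<p^*$ when the maximum delay is at least two. Then, the theorem is extended to
unbounded delays driven by an irreducible countable chain, assuming that the Lyapunov
function has exponentially fading memory in one mode and that the return time to this
mode has an exponential moment. If the delay is itself the chain and grows by at most
one per step, this return time condition is necessary for the extension to hold.
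An example illustrates the results.
\end{abstract}

\section{INTRODUCTION}

This paper concerns nonlinear discrete-time systems whose delays are driven by a
Markov chain, a common model for control loops closed over unreliable networks.
A system with bounded delays is a switching system on the space of histories (see
\cite{Hetel}). Lyapunov characterizations of its stability are given in
\cite{Pepe2018} for arbitrary delays and in \cite{Pepe2020} for delays constrained by
a digraph. Mean square stability of Markov jump systems is treated in \cite{Costa} in
the linear case and in \cite{Patrinos} in the nonlinear one.

Our starting point is \cite[Theorem 1]{IGPD}. It states that, for bounded Markovian
delays, exponential mean square stability follows from a Lyapunov function with
quadratic bounds whose expected decrease involves only the current state. Such a
decrease is called point-wise dissipation. Later, necessary and sufficient Lyapunov
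conditions for exponential mean square stability and input-to-state stability of
Markovian switching nonlinear systems were obtained in \cite{IPD2023}. Sufficient
conditions for $p$th moment input-to-state stability are in \cite{IDP2020}. In
continuous time, exponential stability of deterministic systems under point-wise
dissipation is studied in \cite{COP,CKPW}, and converse theorems covering Markovian
switching delays are given in \cite{Cov}. Switching diffusions with countably many
modes are considered in \cite{NY} and, with infinite delay, in \cite{ZX}.

For bounded delays the conditions of \cite{IGPD} are also necessary (see Remark
\ref{rem:compare}), so weaker conditions cannot certify more systems. Two questions
remain, and to our knowledge the works above do not answer them. What is the
strongest decay that the conditions imply? What happens when the delays are
unbounded, as they are when bursts of packet losses can have any length?

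Our contribution is the following. Let $\alpha_1,\alpha_2,\alpha_3$ be the constants
in the lower bound, the upper bound and the dissipation, and let $\Delta$ be the
maximum delay.
\begin{itemize}
\item Under the hypotheses of \cite{IGPD}, all moments of order $2\le p<p^*$ decay
exponentially, at an explicit rate. The number $p^*\ge 2+2e\alpha_3/\alpha_2$ and the
overshoot are independent of the chain and of $\Delta$ (Theorem \ref{thm:main}).
\item If $\alpha_3<\alpha_2$, then $p^*$ cannot be increased. If also $\Delta\ge2$,
none of these rates can be improved, including the mean square one. The extremal
systems are scalar and globally Lipschitz (Theorem \ref{thm:sharp}).
\item The same moments decay exponentially for unbounded delays driven by an
irreducible countable chain, if the Lyapunov function has exponentially fading memory
in a single mode whose return time has an exponential moment (Theorem
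\ref{thm:unb}). For irreducible chains of delays growing by at most one per step, the
return time condition is necessary (Theorem \ref{thm:nec}).
\end{itemize}

As in \cite{Pepe2018,Pepe2020,IGPD}, we convert the given Lyapunov function $V$ into
one that decreases strictly. Those papers add a weighted maximum of past values to
$V$. We instead compose with a concave function that depends on the history. Seeking
a function that is concave in the supermartingale variable is the idea of
Burkholder's method (see \cite{Osekowski}), and the gain of integrability is analogous
to Gehring's lemma \cite{Gehring}. No result from these two sources is used.

Section \ref{sec:sys} describes the systems. Section \ref{sec:main} states the
results, Section \ref{sec:ex} applies them to an example, and Section \ref{sec:concl}
concludes. The Appendix contains the proofs.

\subsection{Notation and basic definitions}

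We write $\NN=\{0,1,\dots\}$, $\RR^+=[0,\infty)$ and $t^+=\max\{t,0\}$. The Euclidean
norm is $\|\cdot\|$, and $\one\{\cdot\}$ is an indicator. The maximum delay $\Delta$
is a positive integer or $\infty$, and $J=\{j\in\NN: j\le\Delta\}$. The space $\cC$
consists of the bounded functions $\phi:\{-j:j\in J\}\to\RR^n$, with
$\|\phi\|_\infty=\sup_{j\in J}\|\phi(-j)\|$. The history of a sequence $x$ at time $k$
is $x_k(-j)=x(k-j)$, $j\in J$. We use the conventions $\inf\emptyset=\infty$, $0^0=1$
and $1^\infty=1$.

\section{DISCRETE-TIME SYSTEMS WITH MARKOVIAN DELAYS}\label{sec:sys}

Consider the system
\begin{equation}\label{eq:sys}
x(k+1)=f\big(x(k),x(k-d_1(k)),\dots,x(k-d_r(k))\big),\qquad x_0=\xi_0\in\cC,
\end{equation}
where $k\in\NN$ and $f:\RR^{n(r+1)}\to\RR^n$ vanishes at the origin. No regularity of
$f$ is assumed. The delay vector is $d(k)=\delta(\eta(k))$. Here $\eta$ is a Markov
chain with transition matrix $P=[p_{ij}]$ on a finite or countable set $\cS$ of
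modes, and $\delta:\cS\to J^r$ is given. In terms of histories,
$x_{k+1}=F(x_k,\eta(k))$, with
\[
F(\phi,i)(-j)=\begin{cases}
f\big(\phi(0),\phi(-\delta_1(i)),\dots,\phi(-\delta_r(i))\big), & j=0,\\
\phi(-j+1), & j\in J,\ j\ge1.
\end{cases}
\]
We call this Markov jump system $\Sigma$, and denote its solution by $x(k,\xi_0)$ or
$x(k)$. The setting of \cite{IGPD} is the case where $\Delta<\infty$ and $\delta$ is
injective. The symbols $\PP_i$ and $\EE_i$ refer to the initial mode $\eta(0)=i$, and
$\mathcal G_k$ is the $\sigma$-algebra generated by $\eta(0),\dots,\eta(k)$.

\begin{myeg}\label{ex:1}
In the scalar system
\begin{equation}\label{eq:ex}
x(k+1)=x(k)-\frac{x(k)\,|x(k)|}{2\max\{|x(k)|,\,|x(k-d(k))|\}},
\end{equation}
the feedback gain is normalized by a delayed measurement. The fraction is read as $0$
when the denominator vanishes. The right-hand side is continuous and piecewise smooth
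with bounded derivatives, hence globally Lipschitz.
\end{myeg}

\begin{defn}\label{def:ES}
System $\Sigma$ is \emph{$p$th moment exponentially stable} ($p$-ES) if there are
$\zeta\in(0,1)$ and real numbers $M_i$, $i\in\cS$, such that
\[
\EE_i\|x(k,\xi_0)\|^p\le M_i\,\zeta^k\|\xi_0\|_\infty^p
\qquad\text{for all } i\in\cS,\ \xi_0\in\cC,\ k\in\NN.
\]
For $p=2$ it is called \emph{exponentially mean square stable} (EMSS).
\end{defn}

If $\cS$ is finite, one constant $M$ serves all modes, as in \cite{IGPD}. For infinite
$\cS$ the dependence on $i$ cannot be avoided in our results (see Section
\ref{sec:ex}). By Jensen's inequality, $p$-ES implies the same property for all lower
orders.

\begin{defn}
Let $\tau_o=\inf\{k\ge1:\eta(k)=o\}$. The mode $o$ is \emph{geometrically recurrent}
if $\EE_o z^{\tau_o}<\infty$ for some $z>1$.
\end{defn}

\begin{defn}
The delay is an \emph{age chain} if $\Delta=\infty$, $r=1$, $\cS=\NN$, $d(k)=\eta(k)$,
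$P$ is irreducible, and $p_{ij}=0$ whenever $j>i+1$.
\end{defn}

The last requirement says that $k-d(k)$ never decreases. It holds when a receiver
always uses the most recent sample it has.

\section{MAIN RESULTS}\label{sec:main}

For $V:\cC\times\cS\to\RR^+$, put
\[
\cP V(\phi,i)=\sum_{j\in\cS}p_{ij}V(F(\phi,i),j),\qquad \cL V=\cP V-V .
\]
The conditions of \cite[Theorem 1]{IGPD} ask for positive $\alpha_1,\alpha_2,\alpha_3$
such that, for all $\phi\in\cC$ and $i\in\cS$,
\begin{itemize}
\item[(i)] $\alpha_1\|\phi(0)\|^2\le V(\phi,i)\le\alpha_2\|\phi\|_\infty^2$,
\item[(ii)] $\cL V(\phi,i)\le-\alpha_3\|\phi(0)\|^2$.
\end{itemize}
Since $\cP V\ge0$, condition (ii) gives $V(\phi,i)\ge\alpha_3\|\phi(0)\|^2$. Therefore
\[
b=\frac{\alpha_3}{\alpha_2}\in(0,1],\qquad
\sigma=\frac{\alpha_2}{\max\{\alpha_1,\alpha_3\}}\in[1,1/b].
\]
The \emph{critical order} is
\begin{equation}\label{eq:pstar}
p^*=2+2\inf_{1<s<\sigma}\frac{-\ln(1-bs)}{\ln s}.
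\end{equation}
It is infinite exactly when $\sigma=1$. From $-\ln(1-bs)\ge bs$ and $\ln s\le s/e$ we
get $p^*\ge2+2eb$. Finally, let
\[
s_0=\frac1{1+b},\qquad I=[s_0,\sigma],\qquad g_p(s)=s^{p/2-1}(1-bs),\qquad
L(s)=\begin{cases}\Delta,& s<1,\\ \Delta+1,& s\ge1.\end{cases}
\]

\subsection{Moments and decay rates}

\begin{thm}\label{thm:main}
Let $V$ satisfy {\rm(i)} and {\rm(ii)}. The following hold for all $i\in\cS$,
$\xi_0\in\cC$ and $k\in\NN$.
\begin{itemize}
\item[\rm(a)] For $\Delta$ finite or infinite, and every real $p$ with $2\le p\le p^*$,
\[
\EE_i\|x(k,\xi_0)\|^p\le\sigma^{p/2}\|\xi_0\|_\infty^p .
\]
\item[\rm(b)] If $\Delta<\infty$ and $2\le p<p^*$, then $\Sigma$ is $p$-ES, and
\begin{equation}\label{eq:rate}
\EE_i\|x(k,\xi_0)\|^p\le(4\sigma)^{p/2}\,\zeta_p^{\,k}\,\|\xi_0\|_\infty^p,
\qquad \zeta_p=\max_{s\in I}\,g_p(s)^{1/L(s)}\in(0,1).
\end{equation}
In particular, the mean square rate is
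\begin{equation}\label{eq:rate2}
\zeta_2=\max\Big\{\Big(1+\frac{\alpha_3}{\alpha_2}\Big)^{-1/\Delta},\
\Big(1-\frac{\alpha_3}{\alpha_2}\Big)^{1/(\Delta+1)}\Big\}.
\end{equation}
\end{itemize}
\end{thm}
\begin{proof} It is given in Appendix B. \end{proof}

\begin{thm}\label{thm:sharp}
Let $0<\alpha_1\le\alpha_2$, $0<\alpha_3<\alpha_2$ and $\Delta<\infty$. Let $s\in I$
satisfy $L(s)\ge2$. There is a system $\Sigma$ with $n=1$, $r=\Delta+1$, two modes,
injective $\delta$ and globally Lipschitz $f$, which admits a function satisfying
{\rm(i)} and {\rm(ii)} with these constants, and for which some $\xi_0$ gives
\begin{equation}\label{eq:extremal}
\EE_i\,|x(\ell L(s),\xi_0)|^p=g_p(s)^\ell
\qquad\text{for all } \ell\in\NN,\ p\ge2,\ i\in\cS.
\end{equation}
Consequently:
\begin{itemize}
\item[\rm(a)] If $\Delta\ge2$ and $2\le p<p^*$, then $\zeta_p$ cannot be replaced in
\eqref{eq:rate} by a smaller number, even if the factor $(4\sigma)^{p/2}$ is replaced
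by a constant depending on the system.
\item[\rm(b)] If $p^*<\infty$, then for every finite $\Delta\ge1$ one of these systems
has a solution whose moment of order $p^*$ does not tend to zero and whose higher
moments are all unbounded.
\end{itemize}
\end{thm}
\begin{proof} It is given in Appendix C. \end{proof}

\begin{rmk}\label{rem:compare}
Theorem 1 of \cite{IGPD} is the qualitative part of Theorem \ref{thm:main}(b) for
$p=2$. Its proof yields the rate
\begin{equation}\label{eq:old}
1-(1-e^{-1})\,e^{-\Delta}\,\frac{b}{1+b}.
\end{equation}
Changing the weights in that proof improves $e^{-\Delta}$ to a quantity of order
$1/\Delta$. What is new in \eqref{eq:rate2} is the exact value.

If $\Delta$ and $\cS$ are finite and $\Sigma$ is EMSS, the classical choice
$V(\phi,i)=\sum_{k\ge0}\EE_i\|x(k,\phi)\|^2$ satisfies (i) and (ii) with
$\alpha_1=\alpha_3=1$ and $\alpha_2=\max_iM_i/(1-\zeta)$ (see \cite{IPD2023} for
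converse theorems). Thus Theorem \ref{thm:main} applies to every EMSS system of the
class considered in \cite{IGPD}.
\end{rmk}

\begin{rmk}
A small gain beyond $p=2$ is elementary. Conditions (i) and (ii) imply
$\|x_{k+1}\|_\infty^2\le\sigma\|x_k\|_\infty^2$, so the mean square estimate gives
$p$-ES when $\sigma^{p/2-1}\zeta_2<1$. For $\sigma>1$, this range shrinks to $p=2$ as
$\Delta\to\infty$. The range in Theorem \ref{thm:main} does not depend on $\Delta$,
and this is what allows us to treat unbounded delays.
\end{rmk}

\subsection{Unbounded delays}

For $\Delta=\infty$, the upper bound in (i) involves the whole past. We add a
condition in one mode only:
\begin{itemize}
\item[(iii)] there are $o\in\cS$, $\alpha_4>0$ and $\rho\in(0,1)$ such that
$V(\phi,o)\le\alpha_4\sum_{j\in J}\rho^j\|\phi(-j)\|^2$ for all $\phi\in\cC$.
\end{itemize}
For finite $\Delta$ this follows from (i), with $\alpha_4=\alpha_2\rho^{-\Delta}$.

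\begin{thm}\label{thm:unb}
Let $\Delta=\infty$, let $P$ be irreducible, and let $V$ satisfy {\rm(i)--(iii)} with
a geometrically recurrent mode $o$. Then $\Sigma$ is $p$-ES for every $p\in[2,p^*)$.
In particular, it is EMSS.
\end{thm}
\begin{proof} It is given in Appendix D. \end{proof}

\begin{thm}\label{thm:nec}
For an age chain, the following are equivalent.
\begin{itemize}
\item[\rm(a)] Every mode is geometrically recurrent.
\item[\rm(b)] Every system \eqref{eq:sys} driven by this chain and admitting a function
that satisfies {\rm(i)--(iii)} is EMSS.
\item[\rm(c)] System \eqref{eq:ex}, driven by this chain, is EMSS.
\end{itemize}
\end{thm}
\begin{proof} It is given in Appendix E. \end{proof}

\begin{rmk}
Condition (iii) cannot be removed from Theorem \ref{thm:unb}. Take
$x(k+1)=\frac12x(k-d(k))$, where $d(k)=\eta(k)$, $k\ge1$, are independent with
$\PP(d(k)\ge l)=(l+1)^{-2}$. This chain is irreducible and every mode is geometrically
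recurrent. Let $\|\xi_0\|_\infty=1$ and $m_k=\EE_i\,x(k)^2$. Then
\[
4m_{k+1}\le\sum_{l=0}^{k-1}\PP(d(1)=l)\,m_{k-l}+(k+1)^{-2},\qquad k\in\NN.
\]
Summing over $k<N$ gives $3\sum_{k=1}^Nm_k\le2$. Hence
$V(\phi,i)=\sum_{k\ge0}\EE_i\,x(k,\phi)^2$ satisfies (i) and (ii) with
$\alpha_1=\alpha_3=1$ and $\alpha_2=2$. However, $\xi_0\equiv1$ gives
$4m_{k+1}\ge(k+1)^{-2}$, so the system is not EMSS.
\end{rmk}

\section{EXAMPLE}\label{sec:ex}

We return to Example \ref{ex:1}. Let $\psi=F(\phi,i)$. For every
$N\ge\max\{|\phi(0)|,|\phi(-\delta(i))|\}$, equation \eqref{eq:ex} gives
\begin{equation}\label{eq:exdec}
|\psi(0)|\le|\phi(0)|,\qquad N|\psi(0)|\le N|\phi(0)|-\tfrac12\phi(0)^2 .
\end{equation}

\subsection{Bounded delays}

Take $V(\phi,i)=|\phi(0)|\,\|\phi\|_\infty$. Since $\|\psi\|_\infty\le\|\phi\|_\infty$,
\eqref{eq:exdec} gives (i) and (ii) with $\alpha_1=\alpha_2=1$ and $\alpha_3=1/2$, for
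any chain. Here $p^*=\infty$ and $\zeta_2=\max\{(2/3)^{1/\Delta},2^{-1/(\Delta+1)}\}$.
For $\Delta=20$ we obtain $\zeta_2\approx0.98$, whereas \eqref{eq:old} is about
$1-4.3\cdot10^{-10}$.

\subsection{Age chains}

Take
\begin{equation}\label{eq:Vage}
V(\phi,i)=|\phi(0)|\max_{0\le l\le i}|\phi(-l)| .
\end{equation}
If $p_{ij}>0$, then $j\le i+1$, so
$\max_{l\le j}|\psi(-l)|\le\max_{l\le i}|\phi(-l)|$. By \eqref{eq:exdec}, conditions
(i) and (ii) hold with the same constants as before. Condition (iii) holds with $o=0$,
because $V(\phi,0)=\phi(0)^2$. By Theorems \ref{thm:unb} and \ref{thm:nec}, the system
is EMSS if and only if mode $0$ is geometrically recurrent, and it is then $p$-ES for
all $p$.

For packet losses, let $p_{i,i+1}=q_i\in(0,1)$ and $p_{i0}=1-q_i$. Then
$\PP_0(\tau_0>k)=q_0\cdots q_{k-1}$, so the system is EMSS exactly when
\[
\limsup_{k\to\infty}\,(q_0\cdots q_{k-1})^{1/k}<1 .
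\]
The choice $q_i=(i+1)^2/(i+2)^2$ shows that positive recurrence is not enough.

For slowly varying delays, let $p_{i,i+1}=q\in(0,1)$ and $p_{i,(i-1)^+}=1-q$. For this
reflected random walk, mode $0$ is geometrically recurrent exactly when $q<1/2$, which
is therefore the stability region. If $\eta(0)=2N$, then $d(k)\ge N$ for $k\le N$, and
inequality \eqref{eq:slow} of the Appendix gives $x(N+1)\ge1/(2N+2)$ for
$\xi_0\equiv1$. Hence the constants $M_i$ of Definition \ref{def:ES} must be unbounded.

\section{CONCLUSIONS}\label{sec:concl}

For $\alpha_3<\alpha_2$ and $2\le\Delta<\infty$, we have determined exactly which
moments of order $p\ge2$ the conditions of \cite{IGPD} force to decay, and at what
rate. We have also extended the theorem to unbounded delays under a fading memory bound
in one mode, and characterized the age chains for which this extension holds.

Optimality is meant over all systems with given $\alpha_1,\alpha_2,\alpha_3,\Delta$. A
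prescribed chain, a prescribed number of delays or a linear $f$ may allow better
estimates. For $\Delta=1$ or $\alpha_3=\alpha_2$, estimate \eqref{eq:rate} holds but is
not claimed to be optimal. The best rate for unbounded delays is left open.

\begin{thebibliography}{99}
\bibitem{Hetel} L. Hetel, J. Daafouz, and C. Iung, ``Equivalence between the
Lyapunov--Krasovskii functionals approach for discrete delay systems and that of the
stability conditions for switched systems,'' \emph{Nonlinear Anal. Hybrid Syst.},
vol. 2, pp. 697--705, 2008.
\bibitem{Pepe2018} P. Pepe, G. Pola, and M. D. Di Benedetto, ``On Lyapunov--Krasovskii
characterizations of stability notions for discrete-time systems with uncertain
time-varying time delays,'' \emph{IEEE Trans. Autom. Control}, vol. 63,
pp. 1603--1617, 2018.
\bibitem{Pepe2020} P. Pepe, ``Discrete-time systems with constrained time delays and
delay-dependent Lyapunov functions,'' \emph{IEEE Trans. Autom. Control}, vol. 65,
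pp. 1724--1730, 2020.
\bibitem{Costa} O. L. V. Costa, M. D. Fragoso, and R. P. Marques, \emph{Discrete-Time
Markov Jump Linear Systems}. Springer, 2005.
\bibitem{Patrinos} P. Patrinos, P. Sopasakis, H. Sarimveis, and A. Bemporad,
``Stochastic model predictive control for constrained discrete-time Markovian switching
systems,'' \emph{Automatica}, vol. 50, pp. 2504--2514, 2014.
\bibitem{IGPD} A. Impicciatore, M. T. Grifa, P. Pepe, and A. D'Innocenzo, ``Sufficient
Lyapunov conditions for exponential mean square stability of discrete-time systems with
markovian delays,'' arXiv:2104.12809, 2021.
\bibitem{IPD2023} A. Impicciatore, P. Pepe, and A. D'Innocenzo, ``Lyapunov
characterizations of exponential mean square input-to-state stability for discrete-time
Markovian switching nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 68,
pp. 4706--4721, 2023.
\bibitem{IDP2020} A. Impicciatore, A. D'Innocenzo, and P. Pepe, ``Sufficient Lyapunov
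conditions for $p$th moment ISS of discrete-time Markovian switching systems,'' in
\emph{Proc. IEEE Conf. Decision and Control}, 2020.
\bibitem{COP} A. Chaillet, J. Or{\l}owski, and P. Pepe, ``A relaxed
Lyapunov--Krasovskii condition for global exponential stability of Lipschitz time-delay
systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.
\bibitem{CKPW} A. Chaillet, I. Karafyllis, P. Pepe, and Y. Wang, ``Growth conditions
for global exponential stability and exp-ISS of time-delay systems under point-wise
dissipation,'' \emph{Systems Control Lett.}, 2023.
\bibitem{Cov} ``Covariance systems on Hilbert spaces,'' preprint, arXiv:2612.42325.
\bibitem{NY} D. H. Nguyen and G. Yin, ``Stability of regime-switching diffusion systems
with discrete states belonging to a countable set,'' arXiv:1710.02887, 2017.
\bibitem{ZX} Z. Zhang and F. Xi, ``Ergodicity for regime-switching neutral stochastic
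functional differential equations with infinite delay,'' arXiv:2604.10244, 2026.
\bibitem{Osekowski} A. Os\c{e}kowski, \emph{Sharp Martingale and Semimartingale
Inequalities}. Birkh\"auser, 2012.
\bibitem{Gehring} F. W. Gehring, ``The $L^p$-integrability of the partial derivatives
of a quasiconformal mapping,'' \emph{Acta Math.}, vol. 130, pp. 265--277, 1973.
\end{thebibliography}

\section*{APPENDIX}

\subsection*{A. Preliminary Results}

Dividing $V$ (and $\alpha_4$) by $\alpha_2$, we may write (i) and (ii) in the
equivalent form
\begin{equation}\label{eq:norm}
\frac{\|\phi(0)\|^2}{\sigma}\le V(\phi,i)\le\|\phi\|_\infty^2,\qquad
\cP V(\phi,i)\le R(\phi,i):=V(\phi,i)-b\|\phi(0)\|^2 .
\end{equation}
We use this normalization throughout. Note that $0\le R(\phi,i)\le\|\phi\|_\infty^2$.

\begin{lem}\label{lem:g}
For real $p\in[2,p^*]$ we have $0\le g_p\le1$ on $I$, and $g_p<1$ on $I$ if $p<p^*$.
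If $p^*<\infty$, then $g_{p^*}(s_*)=1$ for some $s_*\in(1,\sigma]$.
\end{lem}
\begin{proof}
Nonnegativity follows from $\sigma\le1/b$. For $s_0\le s\le1$, we have
$g_p(s)\le1-bs<1$. Now let $\sigma>1$, that is, $p^*<\infty$. By \eqref{eq:pstar} and
continuity, $g_{p^*}\le1$ on $(1,\sigma]$. The identity
$g_p(s)=s^{(p-p^*)/2}g_{p^*}(s)$ then gives the first assertion. The quotient in
\eqref{eq:pstar} is continuous on $(1,1/b)$ and tends to $+\infty$ at both ends. Its
infimum over $(1,\sigma)$ is thus its value at some $s_*\in(1,\sigma]$ with $s_*<1/b$,
which means $g_{p^*}(s_*)=1$.
\end{proof}

The next lemma is the key step. Each level $v$ between $0$ and $R(\phi,i)$ receives a
weight, determined by the size and the age of the samples whose squared norm exceeds
$v$.

\begin{lem}\label{lem:W}
Let $V$ satisfy \eqref{eq:norm}. Let $p\ge2$ and $\zeta\in(0,1]$, with $\zeta=1$ if
$\Delta=\infty$, and suppose that
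\begin{equation}\label{eq:hyp}
g_p(s)\le\zeta^{L(s)}\qquad\text{for all } s\in I .
\end{equation}
Define, for $v>0$,
\[
u_\phi(v)=\sup_{j\in J}\ \zeta^j\|\phi(-j)\|^{p-2}\,\one\{\|\phi(-j)\|^2>v\},
\qquad W(\phi,i)=\int_0^{R(\phi,i)}u_\phi(v)\,dv .
\]
Then, for all $\phi\in\cC$ and $i\in\cS$,
\begin{gather}
\zeta^\Delta\sigma^{-p/2}\|F(\phi,i)(0)\|^p\le W(\phi,i)\le\|\phi\|_\infty^p,
\label{eq:W1}\\
\cP W(\phi,i)\le\zeta\,W(\phi,i).\label{eq:W2}
\end{gather}
\end{lem}
\begin{proof}
Fix $\phi$ and $i$, and put
\[
\nu=\frac p2-1,\qquad\psi=F(\phi,i),\qquad y=\|\psi(0)\|^2,\qquad
\mu=\sum_jp_{ij}V(\psi,j).
\]
Averaging the bounds on $V(\psi,j)$ over $j$, and using the dissipation inequality at
$(\phi,i)$, we find
\begin{equation}\label{eq:mu}
by\le\frac y\sigma\le\mu\le\|\psi\|_\infty^2,\qquad
\mu\le R(\phi,i)\le\|\phi\|_\infty^2 .
\end{equation}
The upper bound in \eqref{eq:W1} follows from $u_\phi\le\|\phi\|_\infty^{p-2}$. Since
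$u_\psi$ is nonincreasing, $t\mapsto\int_0^tu_\psi$ is concave. The history $\psi$ does
not depend on the next mode $j$, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\cP W(\phi,i)=\sum_jp_{ij}\int_0^{V(\psi,j)-by}u_\psi(v)\,dv
\le\int_0^{\mu-by}u_\psi(v)\,dv .
\end{equation}
If $\mu=0$, then $y=0$ and the remaining claims are immediate. Assume $\mu>0$, and let
$s=y/\mu\in[0,\sigma]$.

\emph{Step 1: lower bounds on $u_\phi$.} For $0\le l\le\Delta$, the definition of
$u_\phi$ shows that
\begin{equation}\label{eq:cover}
\mu\le\sup_{j\in J,\ j\le l}\|\phi(-j)\|^2\quad\Longrightarrow\quad
u_\phi(v)\ge\zeta^l\mu^\nu\ \text{ for } 0<v<\mu .
\end{equation}
(If the supremum is not attained, use indices approaching it.) By \eqref{eq:mu}, this
applies with $l=\Delta$. Hence
$W(\phi,i)\ge\zeta^\Delta\mu^{p/2}\ge\zeta^\Delta(y/\sigma)^{p/2}$, which completes
\eqref{eq:W1}.

If $s<1$, then $y<\mu\le\|\psi\|_\infty^2$. The norm of $\psi$ is then determined by
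the entries inherited from $\phi$, so \eqref{eq:cover} applies with $l=\Delta-1$. Thus,
whatever the value of $s$,
\begin{equation}\label{eq:c}
\zeta u_\phi(v)\ge c:=\zeta^{L(s)}\mu^\nu\qquad\text{for } 0<v<\mu .
\end{equation}

\emph{Step 2: comparison of $u_\psi$ and $u_\phi$.} Since $\psi(-j)=\phi(-j+1)$ for
$j\ge1$, \eqref{eq:c} gives, for $0<v<\mu$,
\[
u_\psi(v)\le\max\big\{\zeta u_\phi(v),\ y^\nu\one\{v<y\}\big\}
\le\zeta u_\phi(v)+(y^\nu-c)^+\one\{v<y\}.
\]
Also by \eqref{eq:c}, $\int_{\mu-by}^{\mu}\zeta u_\phi\ge byc$. Substituting in
\eqref{eq:jensen} and using $\mu\le R(\phi,i)$,
\begin{align*}
\cP W(\phi,i)&\le\zeta\int_0^\mu u_\phi(v)\,dv-byc+(y^\nu-c)^+\min\{y,\mu-by\}\\
&\le\zeta W(\phi,i)+\mu^{\nu+1}Q,
\end{align*}
where
\[
Q=\big(s^\nu-\zeta^{L(s)}\big)^+\min\{s,1-bs\}-bs\,\zeta^{L(s)} .
\]

\emph{Step 3: $Q\le0$.} This is clear if $s^\nu\le\zeta^{L(s)}$, so assume the
opposite. If $s\ge s_0$, the minimum equals $1-bs$, and $Q=g_p(s)-\zeta^{L(s)}\le0$ by
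\eqref{eq:hyp}. If $s<s_0$, the minimum equals $s$ and $L(s)=L(s_0)=\Delta$. Since
$s^\nu\le s_0^\nu=(1+b)g_p(s_0)$,
\[
Q=s\big(s^\nu-(1+b)\zeta^\Delta\big)\le s(1+b)\big(g_p(s_0)-\zeta^\Delta\big)\le0 .
\]
This proves \eqref{eq:W2}.
\end{proof}

\subsection*{B. Proof of Theorem \ref{thm:main}}

Both estimates are trivial for $k=0$. Whenever Lemma \ref{lem:W} applies, the Markov
property and \eqref{eq:W2} give $\EE_iW(x_k,\eta(k))\le\zeta^kW(\xi_0,i)$. Since
$x(k)=F(x_{k-1},\eta(k-1))(0)$, \eqref{eq:W1} yields
\begin{equation}\label{eq:iter}
\EE_i\|x(k)\|^p\le\sigma^{p/2}\,\zeta^{k-1-\Delta}\,\|\xi_0\|_\infty^p,\qquad k\ge1,
\end{equation}
where the power of $\zeta$ is $1$ if $\zeta=1$. By Lemma \ref{lem:g}, \eqref{eq:hyp}
holds with $\zeta=1$ for real $p\in[2,p^*]$. This proves (a).

Let $\Delta<\infty$ and $2\le p<p^*$. By Lemma \ref{lem:g}, the function
$s\mapsto g_p(s)^{1/L(s)}$ takes values in $[0,1)$ on $I$. It is upper semicontinuous,
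because $g_p(1)^{1/\Delta}\le g_p(1)^{1/(\Delta+1)}$. Hence its maximum $\zeta_p$
exists and is less than $1$, and \eqref{eq:hyp} holds with $\zeta=\zeta_p$. Moreover,
\[
\zeta_p^\Delta\ge g_p(s_0)=(1+b)^{-p/2}\ge2^{-p/2},
\]
so $\zeta_p>0$ and $\zeta_p^{-1-\Delta}\le\zeta_p^{-2\Delta}\le2^p$. Now
\eqref{eq:iter} gives \eqref{eq:rate}. Finally, $g_2$ is decreasing, so for $p=2$ the
maximum is attained at $s_0$ or at $1$. This gives \eqref{eq:rate2}. \qed

\subsection*{C. Proof of Theorem \ref{thm:sharp}}

\emph{Step 1: the system.} Write $L=L(s)$ and $m=L-1\in\{1,\dots,\Delta\}$. Put
$a=1/s-b$, which lies in $[0,1]$ because $s\in I$. Define
\[
(\kappa,\beta)=(1,0)\ \text{ if } s\ge1,\qquad
\kappa=\frac1{\sqrt{s(1-b)}},\quad\beta=\frac1{\kappa(1-\sqrt s)}\ \text{ if } s<1 .
\]
In both cases $\kappa\ge\max\{1,1/\sqrt s\}$. Let $\cS=\{1,2\}$, with $p_{i1}=a$ and
$p_{i2}=1-a$ for both $i$. The first $\Delta$ delays are the constants
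$1,\dots,\Delta$, so $f$ may depend on all of $x_k$. The last delay $d_r(k)$ equals $m$
in mode $1$ and $0$ in mode $2$. The system is
\begin{equation}\label{eq:worst}
x(k+1)=\sqrt s\,\Big(|x(k-d_r(k))|-\kappa\max_{0\le l<m}|x(k-l)|\Big)^+
+\beta\big(|x(k)|-\sqrt s\,\|x_k\|_\infty\big)^+ .
\end{equation}
Its right-hand side is globally Lipschitz and positively homogeneous. Put
$e_0(\phi)=|\phi(0)|$ and
\[
e_j(\phi)=\Big(|\phi(-j)|-\kappa\max_{0\le l<j}|\phi(-l)|\Big)^+\quad(1\le j\le m),
\qquad w(\phi)=\big(|\phi(0)|-\sqrt s\,\|\phi\|_\infty\big)^+ .
\]
In mode $2$ the first term of \eqref{eq:worst} vanishes, since $\kappa\ge1$ and
$m\ge1$. So $\psi=F(\phi,i)$ satisfies
\begin{equation}\label{eq:shift}
\psi(0)=\sqrt s\,\one\{i=1\}\,e_m(\phi)+\beta w(\phi),\qquad
e_{j+1}(\psi)\le e_j(\phi)\quad(0\le j<m).
\end{equation}
The inequality holds because the shift adds one entry to the maximum.

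\emph{Step 2: the Lyapunov function.} Define
\[
U(\phi,i)=\frac{e_0(\phi)^2}{s}+a\sum_{j=1}^{m-1}e_j(\phi)^2+\one\{i=1\}\,e_m(\phi)^2,
\qquad V(\phi,i)=\min\{U(\phi,i),\|\phi\|_\infty^2\}.
\]
We check \eqref{eq:norm}, so that $\alpha_2V$ satisfies (i) and (ii). The two bounds on
$V$ hold because $\min\{1/s,1\}\ge1/\sigma$. Furthermore,
\begin{equation}\label{eq:PU}
\cP V(\phi,i)\le\cP U(\phi,i)=\frac{\psi(0)^2}{s}+a\sum_{j=1}^me_j(\psi)^2 .
\end{equation}

Suppose first that $w(\phi)=0$. By \eqref{eq:shift}, \eqref{eq:PU} and $a=1/s-b$,
\[
\cP V(\phi,i)\le\one\{i=1\}\,e_m(\phi)^2+a\sum_{j=0}^{m-1}e_j(\phi)^2
=U(\phi,i)-b\,\phi(0)^2 .
\]
It remains to see that $U(\phi,i)=V(\phi,i)$. Let $t_0=|\phi(0)|/\sqrt s$, which is at
most $\|\phi\|_\infty$ because $w(\phi)=0$. Let $t_j=\max\{t_{j-1},|\phi(-j)|\}$ for
$1\le j\le m$. Then $t_{j-1}\le\kappa\max_{l<j}|\phi(-l)|$, and hence
$e_j(\phi)\le t_j-t_{j-1}$. As $a\le1$,
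\[
U(\phi,i)\le\Big(t_0+\sum_{j=1}^me_j(\phi)\Big)^2\le t_m^2\le\|\phi\|_\infty^2 ,
\]
as required.

Suppose now that $w(\phi)>0$, which forces $s<1$. By homogeneity, assume
$\|\phi\|_\infty=1$. Then $|\phi(0)|=\sqrt s+(1-\sqrt s)t$ for some $t\in(0,1]$. It
follows that $U(\phi,i)>1$, so $V(\phi,i)=1$. Also $\kappa|\phi(0)|>1$, so
$e_j(\phi)=0$ for $j\ge1$. Therefore
\[
\psi(0)=t/\kappa,\qquad e_1(\psi)=\sqrt s\,(1-t),\qquad e_j(\psi)=0\quad(2\le j\le m).
\]
By \eqref{eq:PU},
\[
\cP V(\phi,i)+b\,\phi(0)^2\le(1-b)t^2+as(1-t)^2+b\big(\sqrt s+(1-\sqrt s)t\big)^2 .
\]
The right-hand side is convex in $t$ and equals $1$ at $t=0$ and at $t=1$. It is thus
at most $1=V(\phi,i)$, and \eqref{eq:norm} is proved.

\emph{Step 3: the solution.} Let $\xi_0(0)=1$. If $s<1$, let
$\xi_0(-\Delta)=1/\sqrt s$. Let all other entries of $\xi_0$ be zero. We claim that at
each time $\ell L$ the value $x(\ell L)$ is nonnegative, the $m$ preceding values are
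zero, and $w(x_{\ell L})=0$. This holds for $\ell=0$.

Assume it for $\ell$. For $k=\ell L,\dots,\ell L+m-1$ in turn, we have $x(k-m)=0$ and
$w(x_k)=0$, so $x(k+1)=0$. At time $\ell L+m$, \eqref{eq:shift} gives
\[
x((\ell+1)L)=\sqrt s\,\one\{\eta(\ell L+m)=1\}\,x(\ell L).
\]
If $s\ge1$, then $w$ vanishes identically. If $s<1$, then $L=\Delta$, so $x(\ell L)$ is
an entry of $x_{(\ell+1)L}$ and $w(x_{(\ell+1)L})=0$. This proves the claim.

The modes at positive times are independent and equal $1$ with probability $a$. Thus
$x(\ell L)$ equals $s^{\ell/2}$ with probability $a^\ell$, and is zero otherwise. Since
$as^{p/2}=g_p(s)$, we obtain \eqref{eq:extremal}.

For (a), choose $s$ attaining the maximum in \eqref{eq:rate}. Then $L(s)\ge\Delta\ge2$,
and $\EE_i|x(k)|^p=\zeta_p^k$ for infinitely many $k$. For (b), choose $s=s_*>1$ from
Lemma \ref{lem:g}. Then $L(s_*)=\Delta+1\ge2$ and $g_p(s_*)=s_*^{(p-p^*)/2}$, which
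equals $1$ for $p=p^*$ and exceeds $1$ for $p>p^*$. \qed

\subsection*{D. Proof of Theorem \ref{thm:unb}}

Fix $z>1$ with $\EE_oz^{\tau_o}<\infty$, and put $h_i=\EE_iz^{\tau_o}$. For $i\ne o$, a
shortest path from $o$ to $i$ has some probability $c_i>0$ and does not return to $o$.
Hence $h_o\ge c_ih_i$, and every $h_i$ is finite. The successive positive times
$T_1<T_2<\cdots$ at which $\eta$ visits $o$ are therefore almost surely finite. By the
strong Markov property and Markov's inequality,
\begin{equation}\label{eq:tail}
\PP_i(T_{\ell+1}>k)\le h_i\,h_o^{\ell}\,z^{-k}.
\end{equation}

\emph{Step 1: decay along the visits to $o$.} Summing the dissipation inequality in
\eqref{eq:norm} gives, for $t\in\NN$,
\begin{equation}\label{eq:energy}
b\,\EE_i\Big[\sum_{k\ge t}\|x(k)\|^2\,\Big|\,\mathcal G_t\Big]\le V(x_t,\eta(t)).
\end{equation}
Splitting according to the value of $T_\ell$ shows that this also holds at $t=T_\ell$.
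Let $Z_k=\sum_{j\ge0}\rho^j\|x(k-j)\|^2$. From $Z_{k+1}=\rho Z_k+\|x(k+1)\|^2$ we get
\begin{equation}\label{eq:Z}
\sum_{k\ge t}Z_k=\frac1{1-\rho}\Big(Z_t+\sum_{k>t}\|x(k)\|^2\Big).
\end{equation}
Put $A_\ell=\EE_i\sum_{k\ge T_\ell}Z_k$. Taking $t=0$ in \eqref{eq:energy} and
\eqref{eq:Z} gives
\[
A_1\le K_0\|\xi_0\|_\infty^2,\qquad K_0=\frac1{1-\rho}\Big(\frac1{1-\rho}+\frac1b\Big).
\]
At $t=T_\ell$, condition (iii) bounds the right-hand side of \eqref{eq:energy} by
$\alpha_4Z_{T_\ell}$. With $K=(1+\alpha_4/b)/(1-\rho)>1$, it follows that
\[
A_\ell\le K\,\EE_iZ_{T_\ell}\le K(A_\ell-A_{\ell+1}).
\]
Setting $\theta=1-1/K\in(0,1)$, we conclude that, for all $k,\ell\in\NN$,
\begin{equation}\label{eq:good}
\EE_i\big[\|x(k)\|^2\,\one\{T_{\ell+1}\le k\}\big]\le A_{\ell+1}
\le K_0\theta^\ell\|\xi_0\|_\infty^2 .
\end{equation}

\emph{Step 2: paths with few visits.} Given $p\in[2,p^*)$, fix a real $q\in(p,p^*)$. By
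H\"older's inequality, Theorem \ref{thm:main}(a) and \eqref{eq:tail},
\begin{equation}\label{eq:bad}
\EE_i\big[\|x(k)\|^2\,\one\{T_{\ell+1}>k\}\big]
\le\sigma\,\big(h_ih_o^\ell z^{-k}\big)^{1-2/q}\,\|\xi_0\|_\infty^2 .
\end{equation}
Choose $\varepsilon>0$ with $h_o^\varepsilon\le z^{1/2}$, and take
$\ell=\lfloor\varepsilon k\rfloor$. Adding \eqref{eq:good} and \eqref{eq:bad},
\[
\EE_i\|x(k)\|^2\le\Big(K_0\theta^{\varepsilon k-1}
+\sigma\big(h_iz^{-k/2}\big)^{1-2/q}\Big)\|\xi_0\|_\infty^2 .
\]
The rate does not depend on $i$, so $\Sigma$ is EMSS. Finally, H\"older's inequality
gives
\[
\EE_i\|x(k)\|^p\le\big(\EE_i\|x(k)\|^2\big)^{\frac{q-p}{q-2}}
\big(\EE_i\|x(k)\|^q\big)^{\frac{p-2}{q-2}} .
\]
Bounding the last factor by Theorem \ref{thm:main}(a) shows that $\Sigma$ is $p$-ES.
\qed

\subsection*{E. Proof of Theorem \ref{thm:nec}}

Theorem \ref{thm:unb} shows that (a) implies (b). The function \eqref{eq:Vage}
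satisfies (i)--(iii) for every age chain, so (b) implies (c).

Assume (c), with constants $M_i$ and $\zeta$, and take $\xi_0\equiv1$ in \eqref{eq:ex}.
The sequence $x(k)$, $k\in\mathbb Z$, is positive and nonincreasing, and $x(1)=1/2$.
Let $N\ge1$ be an integer, and suppose that $d(k)\ge N$ for $t\le k<t+N$. For these $k$
we have $x(k-d(k))\ge x(t)$. The ratios $v_j=x(t+j)/x(t)\in(0,1]$ therefore satisfy
\[
v_{j+1}\ge v_j\Big(1-\frac{v_j}2\Big)\ge\frac{v_j}{1+v_j},\qquad0\le j<N .
\]
Thus $1/v_{j+1}\le1/v_j+1$, and
\begin{equation}\label{eq:slow}
x(t+N)\ge\frac{x(t)}{N+1}.
\end{equation}
Let $T=\inf\{k\ge1:\eta(k)<N\}$. On the event $\{T>\ell N\}$, applying \eqref{eq:slow}
$\ell$ times gives $x(\ell N+1)\ge\frac12(N+1)^{-\ell}$. By (c),
\begin{equation}\label{eq:T}
\PP_i(T>\ell N)\le4M_i\big[(N+1)^2\zeta^N\big]^\ell .
\end{equation}

Given a mode $o$, choose $N>o$ with $(N+1)^2\zeta^N<1$. By \eqref{eq:T}, there is $z>1$
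such that $B=\max_{i<N}\EE_iz^T$ is finite. Let $S_\ell$ be the time of the $\ell$th
return to $\{0,\dots,N-1\}$. The strong Markov property gives
$\EE_oz^{S_\ell}\le B^\ell$. The sequence $\eta(S_\ell)$ is an irreducible Markov chain
on a finite set, so $\PP_o(\tau_o>S_\ell)\le K\theta^\ell$ for some $K>0$ and
$\theta\in(0,1)$. Hence, for all $k,\ell\in\NN$,
\[
\PP_o(\tau_o>k)\le K\theta^\ell+B^\ell z^{-k}.
\]
Take $\ell=\lfloor\varepsilon k\rfloor$, where $\varepsilon>0$ satisfies
$B^\varepsilon<z$. Then $\tau_o$ has an exponentially decaying tail, so $o$ is
geometrically recurrent. This proves (a). \qed

\end{document}
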